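# Feasibility of Riemannian Consensus Beyond Constant Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the tangent-space consensus step of decentralized Riemannian optimization keeps the agents inside a geodesically convex constraint set, as recent regret analysis assumes. We first prove the assumption on surfaces and on manifolds of constant curvature. On a general manifold, we prove it for $\alpha$-convex sets of diameter $D$ and small step sizes of order at most $\sqrt{\alpha/(\Delta D)}$, where $\Delta$ is the spread of the sectional curvature, and we show that this order is sharp. Then, on every manifold of dimension at least three with nonconstant curvature, we construct a convex set with $C^2$ boundary for which no positive step size is feasible. The same local analysis shows that each such manifold contains three points whose convex hull is not closed, which proves a conjecture of Lytchak and Petrunin.

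## I. Introduction

Averaging is the basic means of coordination in decentralized optimization. In Euclidean space it respects every convex constraint, so an agent that averages feasible points never has to check the result.

On a Riemannian manifold, the usual explicit substitute for a weighted average is

$$x_i=\mathrm{Exp}_{y_i}\Big(s\sum_{j=1}^n w_{ij}\,\mathrm{Log}_{y_i}y_j\Big),\tag{1}$$

with step size $s>0$ [1]–[5]. Sahinoglu and Shahrampour [1] showed that (1) contracts the variance under two-sided curvature bounds and derived $O(\sqrt T)$ regret over a geodesically convex set $\mathcal X$. Their algorithm does not project after (1), and their analysis assumes that the output lies in $\mathcal X$. This is plausible: it holds for an agent with one neighbor, and (1) discretizes a flow that preserves every closed convex set. One therefore expects a small enough $s$ to justify it.

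In this paper, we ask: *on which manifolds does every convex set admit a feasible consensus step size?* The answer is that these are exactly the surfaces and the manifolds of constant curvature. There are two difficulties.

*(i) Boundary Challenge:* The update direction can be tangent to a flat part of $\partial\mathcal X$. An arbitrarily small curvature error then decides feasibility. We must separate the part of the curvature that only changes the speed of the flow from the part that bends it.

*(ii) Construction Challenge:* A counterexample needs a convex set with an almost flat face of a prescribed shape. A general manifold has no half-spaces from which to build one, and its convex sets obey strong restrictions [9].

Our contributions are the following.

- We prove that the step size of [1] is feasible for every convex set on surfaces and in constant curvature (Theorem III.1).
- On any manifold, we give an explicit feasible step size for $\alpha$-convex sets (Theorem III.2). It is independent of the dimension and the network, and its dependence on $\alpha$ is optimal (Theorem IV.1).
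- On every remaining manifold, we construct one convex set on which (1) fails for all step sizes, with only three agents (Theorem IV.2). For $2\times2$ positive definite matrices we give a closed-form example (Section VI).
- We show that, on the same manifolds, the set reachable from three points by repeated geodesic averaging need not be closed (Theorem V.1). This settles Conjecture 1.3 of [9].

**Table I.** Feasibility of (1). The constants are defined in Section II.

| Reference | Manifold | Convex set | Feasible step sizes |
|---|---|---|---|
| [7] | Constant curvature $\ge0$ | Any | $s\le1$ |
| [1] | Bounded curvature | Any | $s=C_2/(2C_1)$, assumed |
| This work | Constant curvature | Any | $s\le1/C_1$ |
| This work | Any surface | Any | $s\le C_2/C_1$ |
| This work | Bounded curvature | $\alpha$-convex, $\alpha$ small | Order $\sqrt{\alpha/(\Delta D)}$, sharp |
| This work | Nonconstant curvature, $\dim\ge3$ | Some set with $C^2$ boundary | None |

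### A. Literature Review

**Decentralized Riemannian Optimization:** Tron, Afsari and Vidal [2] analyzed tangent-space consensus under curvature bounds. The step now appears in online methods [1], [3], [4] and stochastic methods [5]. An alternative is to compute a weighted Fréchet mean in each round [3], [6], at the cost of an inner optimization problem.

**Invariance of Convex Sets:** The closest earlier work is by Afsari, Tron and Vidal [7], who study (1) as a gradient step for the center of mass. They prove that it stays in the convex hull under constant nonnegative curvature. They also consider nonnegatively curved surfaces, and they confine the iterates to balls under general curvature bounds. Kristály et al. [8] show that, on Hadamard manifolds, identifying tangent-space combinations of two points with geodesic ones forces flatness. Our requirement is much weaker, since the output only has to lie in $\mathcal X$ and the step size may depend on $\mathcal X$.

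**Convex Sets in Riemannian Manifolds:** Berger [10] conjectured that the convex hull of three points need not be compact in most manifolds. Lytchak and Petrunin [9] proved this for generic metrics. They conjectured that, in dimension at least three, constant curvature is the only exception. We know of no earlier proof of this conjecture. Ours combines their key lemma with the local model that we develop for (1).

## II. Preliminaries

We fix the geometric notation, define feasibility, and state the assumptions and two known lemmas.

### A. Background on Riemannian Geometry

Let $\mathcal M$ be a smooth, complete, connected Riemannian manifold of dimension $m\ge2$, with distance $d$ and injectivity radius $r_{\rm inj}$. The sectional curvature of an orthonormal pair $u,v$ is $\langle R(u,v)v,u\rangle$. We write $\Delta(o)$ for the difference between the largest and smallest sectional curvatures at a point $o$. By Schur's theorem, if $m\ge3$ and $\Delta(o)=0$ for all $o$, the curvature is constant. We use the standard Rauch, Hessian and Riccati comparison theorems [11].

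A set is *g-convex* if it contains the minimizing geodesics between its points. The smallest g-convex set containing $S$ is denoted by $\operatorname{conv}S$.

For $\alpha\ge0$, a g-convex set $\mathcal X$ is *$\alpha$-convex* if, for every minimizing geodesic $\gamma:[0,1]\to\mathcal X$ of length $\ell$, it contains the closed ball of radius $\alpha t(1-t)\ell^2$ about $\gamma(t)$. Strong convexity of this kind is studied in [12]. For example, a compact set $\{H\le0\}$ is $\mu/(2L)$-convex when $H$ is $\mu$-strongly g-convex and $L$-Lipschitz on it and vanishes on its boundary. Indeed, $H(\gamma(t))\le-\mu t(1-t)\ell^2/2$.

### B. Problem Formulation

Consider an agent at $x$ with neighbors $y_1,\dots,y_n$, one of which may be $x$ itself. Given weights $w_j\ge0$ that sum to one, put

$$v_j=\mathrm{Log}_xy_j,\qquad \bar v=\sum_jw_jv_j .$$

**Feasibility:** For $s\in(0,1]$, a set $\mathcal X$ is *$s$-invariant* if $\mathrm{Exp}_x(s\bar v)\in\mathcal X$ for all such weights and all $x,y_1,\dots,y_n\in\mathcal X$.

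**Network Model:** Our positive results hold for every stochastic matrix $(w_{ij})$. Our negative results use three agents and $w_{ij}=1/3$.

### C. Technical Assumptions

The following assumptions are in force throughout.

**Assumption II.1.** The sectional curvature lies in $[K_{\min},K_{\max}]$. With $K^+=\max\{K_{\max},0\}$, the radius $r_{\rm cx}=\frac12\min\{r_{\rm inj},\pi/\sqrt{K^+}\}$ is positive.

**Assumption II.2.** The constraint set $\mathcal X$ is compact and g-convex, has nonempty interior, and has diameter at most $D<r_{\rm cx}$. We call such a set a *domain*.

We set $K^-=\max\{-K_{\min},0\}$, $\kappa=\max\{K^+,K^-\}$ and $\Delta=K_{\max}-K_{\min}$. As in [1], let

$$C_1=\sqrt{K^-}D\coth(\sqrt{K^-}D)\ge1,\qquad C_2=\sqrt{K^+}D\cot(\sqrt{K^+}D)\in(0,1].$$

Formulas are interpreted by continuity at zero curvature.

**Lemma II.3** ([13, §1]). *The interior of a domain $\mathcal X$ is dense in $\mathcal X$. A minimizing geodesic from an interior point to a point of $\mathcal X$ lies in the interior, except possibly for its endpoint. At each $z\in\partial\mathcal X$ there is a unit vector $\nu$ with $\langle\nu,\mathrm{Log}_zy\rangle\le0$ for all $y\in\mathcal X$, and the inequality is strict for interior $y$.*

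For a closed g-convex subset $\mathcal C$ of a domain, the tangent cone $\mathcal K_x$ at $x\in\mathcal C$ is the closure of $\{t\,\mathrm{Log}_xy:t\ge0,\ y\in\mathcal C\}$.

**Lemma II.4** (Lytchak and Petrunin). *Let $x$ be an inner point of a geodesic segment in $\mathcal C$, with unit tangent $w$ at $x$, and let $J=R(\cdot,w)w$. Then $e^{tJ}\mathcal K_x\subseteq\mathcal K_x$ for all $t\ge0$.*

This is the integrated form of [9, Key Lemma 2.1(i)]. We include a short proof in Appendix F.

## III. Feasible Step Sizes

We begin with the manifolds on which the shape of the domain plays no role.

**Theorem III.1.** *Let $\mathcal X$ be a domain.*

*(i) If $\mathcal M$ has constant curvature, then $\mathcal X$ is $s$-invariant for all $s\le1/C_1$.*

*(ii) If $m=2$, then $\mathcal X$ is $s$-invariant for all $s\le C_2/C_1$.*

The nonnegatively curved case of (i) is due to [7]. Both ranges contain the step size $C_2/(2C_1)$ of [1], so invariance of $\mathcal X$ need not be assumed on these manifolds.

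On other manifolds, the convexity of the boundary must compensate for the spread of the curvature.

**Theorem III.2.** *An $\alpha$-convex domain is $s$-invariant whenever*

$$s\le\frac15\min\Big\{1,\frac1{D\sqrt\kappa}\Big\}\qquad\text{and}\qquad 12\,\Delta\,D\,s^2\le\alpha.\tag{2}$$

*For a given configuration, $D$ may be replaced by $\|\bar v\|$ in the second condition.*

The proof uses an inward-pointing vector field whose trajectories would follow geodesics if the curvature were constant. This is why the second condition involves the spread $\Delta$ instead of the magnitude $\kappa$.

**Remark III.3.** For any $s\le C_2/(2C_1)$, the variance estimate in [1] gives a contraction factor $1-\Omega(s)$. Imposing (2) as well makes the step both feasible and linearly convergent on every $\alpha$-convex domain with $\alpha>0$.

## IV. Infeasibility Under Nonconstant Curvature

We now show that the second condition in (2) is needed near every point where the sectional curvature depends on the plane.

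**Theorem IV.1 (Sharpness).** *Let $m\ge3$, $\Delta(o)>0$ and $s\in(0,1]$. For every sufficiently small $D$, there is a domain near $o$ of diameter at most $D$ that is not $s$-invariant, although it is $\alpha$-convex with*

$$\alpha=10^{-5}\,\Delta(o)\,D\,s^2 .$$

On a homogeneous manifold with tight curvature bounds, $\Delta(o)=\Delta$. There, Theorems III.2 and IV.1 match up to a universal constant for small domains.

The domain in Theorem IV.1 depends on $s$. One might still hope to tune $s$ after the domain is given. The next result rules this out.

**Theorem IV.2 (No Feasible Step Size).** *Let $m\ge3$ and $\Delta(o)>0$. Every neighborhood of $o$ contains a domain $\mathcal X$ with the following properties.*

*(i) The boundary is of class $C^{2,\beta}$ for every $\beta<1$. Except at $o$, it is smooth and has positive definite second fundamental form.*

*(ii) For every $s\in(0,1]$, there are three points of $\mathcal X$, arbitrarily close to one another, from which (1) with weights $1/3$ produces a point outside $\mathcal X$.*

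Together with Theorem III.1 and Schur's theorem, this answers our question.

**Corollary IV.3.** *The following are equivalent.*

*(a) $\mathcal M$ is a surface or has constant curvature.*

*(b) Every domain is $s$-invariant for $s=C_2/(2C_1)$.*

*(c) Every domain with $C^2$ boundary is $s$-invariant for some $s\in(0,1]$.*

**Remark IV.4.** The failure occurs along actual runs of Algorithm 1 of [1], for any gradient step size $\eta$ and Lipschitz bound $L$. Take a triple $y_0,y_1,y_2$ from (ii) of diameter at most $\eta L$, and start all three agents at $y_0$. Give agent $j$ the g-convex loss $\eta^{-1}d(y_0,y_j)\,d(\cdot,y_j)$. The first gradient step moves agent $j$ to $y_j$, and the first consensus step leaves $\mathcal X$. This does not contradict the regret bounds of [1], which are conditional on invariance.

## V. Geodesic Averaging and Convex Hulls

Averaging two points along their geodesic is always feasible. The points obtainable from a set $S$ by finitely many such averages form $\operatorname{conv}S$. For three nearby points on a surface or in constant curvature, this is a closed triangle [9]. Among all manifolds, these are again the only ones for which the hull is always closed.

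**Theorem V.1.** *Let $m\ge3$ and $\Delta(o)>0$. There are orthonormal vectors $e_1,e_2\in T_o\mathcal M$ such that*

$$\operatorname{conv}\{o,\ \mathrm{Exp}_o(\varepsilon e_1),\ \mathrm{Exp}_o(\varepsilon e_2)\}$$

*is not closed for any sufficiently small $\varepsilon>0$. Consequently, if $m\ge3$ and every three-point set has compact convex hull, then $\mathcal M$ has constant curvature.*

The last statement is Conjecture 1.3 of [9]. The proof takes place in a small ball about $o$, so it needs neither completeness nor Assumption II.1.

## VI. Closed-Form Examples

**Positive Definite Matrices:** Give the $2\times2$ positive definite matrices the affine-invariant metric, and let

$$\mathcal S=\{X\succ0:\ \det X\ge1+2|X_{12}|\}.$$

Write $X=e^\tau\hat X$ with $\det\hat X=1$. Up to scale, this identifies the manifold with $\mathbb R\times\mathbb H^2$. The quantity $\operatorname{arsinh}|\hat X_{12}|$ is the hyperbolic distance from $\hat X$ to the geodesic of diagonal matrices, so it is g-convex. The set $\mathcal S$ is its epigraph $\{\tau\ge\operatorname{arsinh}|\hat X_{12}|\}$ and is therefore g-convex. Put

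$$Z_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Z_2=\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

For $a,b\ge0$ and $r=\sqrt{a^2+b^2}$, the matrix $\mathrm{Exp}_I(aZ_1+bZ_2)$ has $\tau=b$ and $\hat X_{12}=b\sinh(r)/r$. Since $\sinh(r)/r$ is strictly increasing, this matrix lies in $\mathcal S$ exactly when $ab=0$.

Thus $I$, $e^{Z_1}$ and $e^{Z_2}$ are feasible, but the agent at $I$ leaves $\mathcal S$ whenever it gives positive weight to both neighbors. Backtracking on $s$ never terminates. Intersecting $\mathcal S$ with a large ball gives a domain with the same property.

**Nonnegative Curvature:** In $\mathbb S^2\times\mathbb R$, let $\theta$ be the latitude and $\tau$ the height. Latitude is concave on the northern hemisphere, so $\{0\le\tau\le\theta\}$ is g-convex near a point with $\theta=\tau=0$. Let $Z_1$ be the unit eastward vector there, and let $Z_2$ be the sum of the unit northward and upward vectors. For small $a,b>0$, the point $\mathrm{Exp}(aZ_1+bZ_2)$ has $\tau=b$ and $\sin\theta=b\sin(r)/r<\sin b$. It is again infeasible.

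## VII. Conclusion

We characterized the manifolds on which tangent-space consensus can always be made feasible by reducing its step size. On all other manifolds, we found the sharp order of the boundary convexity that restores feasibility, and we showed that three-point convex hulls can fail to be closed. We did not optimize the numerical constants. We leave open which manifolds admit an example as in Theorem IV.2 with $C^\infty$ boundary.

## Appendix

Appendices A and B share the following setup. By continuity and Lemma II.3, we may assume that $x$ is an interior point. Let $\gamma(t)=\mathrm{Exp}_x(t\bar v)$, and suppose for a contradiction that $\gamma(s)\notin\mathcal X$. Let $z=\gamma(t_0)$, with $0<t_0<s$, be the first boundary point on $\gamma$, and take $\nu$ from Lemma II.3. Since $\mathrm{Log}_zx=-t_0\gamma'(t_0)$,

$$\langle\nu,\gamma'(t_0)\rangle>0.\tag{3}$$

The functions $\mathrm{sn}_K$, $\mathrm{cs}_K$ and $g_K$ are defined in Appendix G.

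### A. Proof of Theorem III.1

*(i)* A ball about $x$ containing $\mathcal X$ is isometric to a ball in the model space of curvature $K$. The case $K=0$ is immediate. Otherwise, realize the model as a sphere or hyperboloid in $\mathbb R^{m+1}$. Geodesics are radial projections of chords, so the cone over $\mathcal X$ is convex.

The point $\mathrm{Exp}_xv$ is a positive multiple of $g_K(\|v\|)x+v$, and

$$g_K(s\|\bar v\|)x+s\bar v=\Big[g_K(s\|\bar v\|)-s\sum_jw_jg_K(\|v_j\|)\Big]x+s\sum_jw_j\big(g_K(\|v_j\|)x+v_j\big).$$

It suffices to show that the bracket is nonnegative. If $K<0$, then $1\le g_K\le C_1$ on $[0,D]$, and $sC_1\le1$. If $K>0$, then $g_K$ is positive, decreasing and concave on $[0,D]$. Hence

$$\sum_jw_jg_K(\|v_j\|)\le g_K\Big(\sum_jw_j\|v_j\|\Big)\le g_K(s\|\bar v\|),$$

which suffices because $s\le1$.

*(ii)* Let $\Sigma=\{\mathrm{Exp}_zu:u\perp\nu,\ \|u\|<2r_{\rm cx}\}$ be the supporting geodesic at $z$, and let $h=d(\cdot,\Sigma)$. On the interior of $\mathcal X$ we have $0<h\le D$.

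For $y\in\mathcal X$, the convex ball of radius $r_{\rm cx}$ about $y$ contains $z$. It therefore meets $\Sigma$ in an interval, on which $d^2(y,\cdot)$ has positive second derivative. The nearest point of $\Sigma$ lies within $2D$ of $z$ and is unique and nondegenerate. Thus $h$ is smooth on the interior of $\mathcal X$. By Riccati comparison,

$$\mathrm{Hess}\,h(v,v)=\mu\big(\|v\|^2-dh(v)^2\big),\qquad-\sqrt{K^+}\tan(\sqrt{K^+}h)\le\mu\le K^-h .$$

Along $t\mapsto\mathrm{Exp}_x(tv_j)$, this gives $h''\le\omega_-^2h$ with $\omega_-=\sqrt{K^-}D$. Hence

$$0\le h(y_j)\le h(x)\cosh\omega_-+dh(v_j)\frac{\sinh\omega_-}{\omega_-}.$$

So $dh(v_j)\ge-C_1h(x)$ for each $j$, and averaging gives $dh(\bar v)\ge-C_1h(x)$.

Now let $u(t)=\mathrm{sn}_{K^+}(h(\gamma(t)))$ and $\omega=\sqrt{K^+}D<\pi/2$. The lower bound on $\mu$ gives $u''\ge-\omega^2u$ on $[0,t_0)$. Since $h\,\mathrm{cs}_{K^+}(h)\le\mathrm{sn}_{K^+}(h)$, we also have $u'(0)\ge-C_1u(0)$. Therefore

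$$u(t_0)\ge u(0)\Big(\cos\omega t_0-C_1\frac{\sin\omega t_0}{\omega}\Big)>0,$$

because $C_1t_0<C_2\le\omega t_0\cot\omega t_0$. This contradicts $h(z)=0$. ∎

### B. Proof of Theorem III.2

Put $\sigma^2=\sum_jw_j\|v_j\|^2$, $q_j=\mathrm{Exp}_x(2sv_j)$ and $d_j=d(\cdot,q_j)$. On $\gamma([0,s])$ we have $d_j\le s(2\|v_j\|+\|\bar v\|)$, so

$$d_j\le3sD,\qquad\sum_jw_jd_j^2\le9s^2\sigma^2.\tag{4}$$

*Step 1: The points $q_j$ lie well inside $\mathcal X$.* Since $2s(1-2s)\ge s$, the ball of radius $\rho_j=\alpha s\|v_j\|^2$ about $q_j$ lies in $\mathcal X$. Applying $\alpha$-convexity at the midpoint of $x$ and $y_j$ gives $\alpha\|v_j\|^2/4\le D/2$, so $\rho_j\le2sD$.

By Rauch's theorem, $\mathrm{Exp}_z$ is $\frac65$-Lipschitz on the ball of radius $5sD\le\min\{D,\kappa^{-1/2}\}$. Hence $\mathrm{Exp}_z(\mathrm{Log}_zq_j+\frac56\rho_j\nu)\in\mathcal X$, and Lemma II.3 yields

$$\langle\nu,\mathrm{Log}_zq_j\rangle\le-\tfrac56\alpha s\|v_j\|^2.\tag{5}$$

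*Step 2: An inward field.* Write $\mathrm{sn}=\mathrm{sn}_{K_{\max}}$ and $\mathrm{cs}=\mathrm{cs}_{K_{\max}}$. Define

$$V_j(y)=\frac{\mathrm{sn}\,d_j(y)}{d_j(y)}\mathrm{Log}_yq_j,\qquad c_j=w_j\frac{d_j(x)}{\mathrm{sn}\,d_j(x)},\qquad V=\sum_jc_jV_j .$$

Then $V(x)=2s\bar v$. By (5) and the numerical bounds (11),

$$\langle\nu,V(z)\rangle\le-(5/6)^3\alpha s\sigma^2\le-\tfrac12\alpha s\sigma^2.\tag{6}$$

*Step 3: The field stays almost tangent to $\gamma$.* Since $V_j=-\mathrm{sn}(d_j)\,\mathrm{grad}\,d_j$, Hessian comparison and (11) give $\nabla V_j=-\mathrm{cs}(d_j)I-E_j$, where

$$\|E_j\|\le\frac{\mathrm{sn}\,d_j}{d_j}\big(g_{K_{\min}}(d_j)-g_{K_{\max}}(d_j)\big)\le\tfrac12\Delta d_j^2 .$$

Integrate along $\gamma$ in a parallel frame. By (4) and (11), we obtain $V(z)=\lambda\gamma'(t_0)+e$ with

$$\lambda\ge2s-\tfrac65\cdot\tfrac85s>0,\qquad\|e\|\le s\|\bar v\|\cdot\tfrac65\cdot\tfrac12\Delta\cdot9s^2\sigma^2\le6\Delta s^3\|\bar v\|\sigma^2 .$$

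Combining this with (3) and (6),

$$0<\lambda\langle\nu,\gamma'(t_0)\rangle\le\tfrac12s\sigma^2\big(12\Delta s^2\|\bar v\|-\alpha\big)\le0,$$

a contradiction. ∎

### C. Auxiliary Lemmas for Nonconstant Curvature

Assume from now on that $m\ge3$ and $\Delta(o)>0$.

**Choice of frame.** Take planes of largest and smallest curvature at $o$, and a third plane sharing a line with each. Two of these planes share a unit vector $u$ and differ in curvature by at least $\Delta(o)/2$. So $R(\cdot,u)u$ has orthonormal eigenvectors $f,f'\perp u$ whose eigenvalues differ by at least $\Delta(o)/2$.

Put $u'=(f+f')/\sqrt2$, $e_3=(f-f')/\sqrt2$ and $P=\mathrm{span}(u,u')$. The linear form $w\mapsto\langle R(u',u)w,e_3\rangle$ on $P$ has norm at least $\Delta(o)/4$. Choose an orthonormal basis $e_1,e_2$ of $P$ with $e_2$ in its kernel. After changing the sign of $e_3$ if necessary,

$$\langle R(e_1,e_2)w,e_3\rangle=\tfrac32\,b\,w_1\quad(w\in P),\qquad b\ge\Delta(o)/6 .$$

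Here and below, subscripts on $p,u,w$ denote coordinates. Complete the frame and use the corresponding normal coordinates $y\in\mathbb R^m$, with Euclidean norm $|\cdot|$. Let $B_r$ be the closed ball of radius $r$ about $0$. Let $T\subset P$ be the Euclidean triangle with vertices $a_0=0$, $a_1=e_1$ and $a_2=e_2$.

**The local model.** The Christoffel symbols satisfy $\Gamma_y(w,w)=\frac23R(y,w)w+O(|y|^2|w|^2)$, with $R$ evaluated at $o$. Define

$$Q_p(w,w)=-\frac2{3b}\langle R(p,w)w,e_3\rangle .$$

This form is linear in $p$, and

$$Q_p(w,w)=p_2w_1^2-p_1w_1w_2\qquad(p,w\in P).\tag{7}$$

For a function $\psi$ on $\mathbb R^m$ with Euclidean Hessian $\partial^2\psi$, set

$$H_{\varepsilon,\psi}(y)=\frac{\langle y,e_3\rangle}b+\varepsilon^3\psi(y/\varepsilon),\qquad A_p^\psi=\partial^2\psi(p)+Q_p .$$

The Riemannian Hessian is $\partial^2H-dH\circ\Gamma$. Hence, uniformly on compact sets near which $\psi$ is smooth,

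$$\mathrm{Hess}\,H_{\varepsilon,\psi}(\varepsilon p)=\varepsilon A^\psi_p+O(\varepsilon^2),\qquad\mathrm{grad}\,H_{\varepsilon,\psi}(\varepsilon p)=e_3/b+O(\varepsilon^2).\tag{8}$$

Also, a minimizing geodesic on $[0,1]$ between points of size $O(\varepsilon)$ agrees with the coordinate segment up to $O(\varepsilon^3)$, in both position and velocity.

**Lemma A.1 (Extension).** *Let $E\subset B_6$ be compact and Euclidean convex, let $\psi$ be smooth, and let $c\ge0$. Suppose that $A^\psi_p(w,w)>c|w|^2$ for all $p\in E$ and all $w\ne0$ parallel to $\operatorname{aff}E$. Then there is a smooth $\tilde\psi$ that agrees with $\psi$ near $E$ within $\operatorname{aff}E$ and satisfies $A^{\tilde\psi}\succ cI$ on $B_6$.*

*Proof.* Add a large multiple of the squared Euclidean distance to $\operatorname{aff}E$. Then $A^\psi\succ cI$ on $E$, so the points of $B_6$ where this inequality fails form a compact set $F$ disjoint from $E$.

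Fix a smooth $\vartheta$ that vanishes on $(-\infty,0]$ and has $\vartheta',\vartheta''>0$ on $(0,\infty)$. Each $p\in F$ lies outside some closed ball $q+B_r$ whose interior contains $E$. The function $\vartheta(|\cdot-q|^2-r^2)$ is convex, vanishes near $E$, and has positive definite Hessian near $p$. Finitely many such neighborhoods cover $F$. Add a large multiple of the sum of the corresponding functions. ∎

Given $s_0\in(0,1]$, let $\delta=s_0^2/72$. Apply Lemma A.1 with $E=T$ and $c=\delta/2$ to the function $\frac14p_1^2p_2+\frac\delta2(p_1^2+p_2^2)$. By (7), we obtain a smooth $\psi_{s_0}$ such that

$$A^{\psi_{s_0}}\succ\tfrac\delta2I\ \text{ on }B_6,\qquad A_p^{\psi_{s_0}}(w,w)=\tfrac32p_2w_1^2+\delta|w|^2\quad(p\in T,\ w\in P).\tag{9}$$

**Lemma A.2 (Exit).** *Let $a\in P$, and let $\psi$ be smooth near $a+B_2$ with $A^\psi_{a+p}=A^{\psi_{s_0}}_p$ for $p\in B_2$. For all small $\varepsilon$, the function $H=H_{\varepsilon,\psi}$ has zeros $y_j=\varepsilon(a+a_j)+O(\varepsilon^3)$, $j=0,1,2$, such that*

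$$H\Big(\mathrm{Exp}_{y_0}\big(\tfrac s3(\mathrm{Log}_{y_0}y_1+\mathrm{Log}_{y_0}y_2)\big)\Big)>0\qquad\text{for all }s\in[s_0,1].$$

*Proof.* The zeros exist by the intermediate value theorem in the direction $e_3$. For $j=1,2$ we have $v_j=\mathrm{Log}_{y_0}y_j=\varepsilon e_j+O(\varepsilon^3)$.

Let $u\in T$ and $v=\varepsilon u+O(\varepsilon^3)$. Taylor's formula along the geodesic, together with (8) and (9), gives

$$\begin{aligned}H(\mathrm{Exp}_{y_0}v)&=dH(v)+\varepsilon^3\int_0^1(1-t)A^{\psi_{s_0}}_{tu}(u,u)\,dt+O(\varepsilon^4)\\&=dH(v)+\varepsilon^3\big(\tfrac14u_1^2u_2+\tfrac\delta2|u|^2\big)+O(\varepsilon^4).\end{aligned}$$

Taking $v=v_j$ shows that $dH(v_j)=-\delta\varepsilon^3/2+O(\varepsilon^4)$. Taking $v=\frac s3(v_1+v_2)$ then gives

$$H(\mathrm{Exp}_{y_0}v)\ge\varepsilon^3\Big(\frac{s^3}{108}-\frac{s\delta}3\Big)-O(\varepsilon^4)\ge\frac{\varepsilon^3s_0^3}{216}-O(\varepsilon^4),$$

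uniformly in $s\in[s_0,1]$. ∎

### D. Proof of Theorem IV.1

Let $s_0=s$, $\varepsilon=D/4$ and $H=H_{\varepsilon,\psi_s}$. On $B_{2\varepsilon}$, define

$$\hat H(y)=\max\Big\{bH(y),\ \frac{|y|^2-4\varepsilon^2}{4\varepsilon}\Big\},\qquad\mathcal X=\{\hat H\le0\}.$$

Recall that $|y|=d(o,y)$. By (8) and (9), for small $\varepsilon$ the function $\hat H$ is $2$-Lipschitz and $(b\delta\varepsilon/3)$-strongly g-convex. It is negative at $-\varepsilon e_3$ and vanishes on $\partial\mathcal X$. Thus $\mathcal X$ is a domain of diameter at most $D$, and it is $\alpha$-convex for every

$$\alpha\le\frac{b\delta\varepsilon}{12},\qquad\text{where}\qquad\frac{b\delta\varepsilon}{12}\ge\frac{\Delta(o)Ds^2}{20736}.$$

Lemma A.2 with $a=0$ shows that $\mathcal X$ is not $s$-invariant. ∎

### E. Proof of Theorem IV.2

We insert copies of the model (9), at smaller and smaller scales, into one convex hypersurface.

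*Step 1: The background.* Let $M=\max_{|p|=1}\|Q_p\|>0$ and $\phi_0(p)=M|p|^3$. Then

$$2M|p|\,I\preceq A_p^{\phi_0}\preceq7M|p|\,I.\tag{10}$$

The function $H_0=H_{\varepsilon,\phi_0}$ does not depend on $\varepsilon$ and is of class $C^{2,1}$. Its Riemannian Hessian is at least $2M|y|-O(|y|^2)$. Fix a small $r<r_{\rm cx}/2$ such that this Hessian is positive definite on $B_r\setminus\{0\}$.

*Step 2: One insertion.* Fix $k\ge2$, and let $a=Ne_1$ with $N>6$. For $u\in B_6$, define

$$\chi(a+u)=\psi_{1/k}(u)+\phi_0(a)+\partial\phi_0(a)u-\tfrac12Q_a(u,u)+16MN .$$

Since $Q_p$ is linear in $p$, we have $A^\chi_{a+u}=A_u^{\psi_{1/k}}\succ0$. The third derivatives of $\phi_0$ are bounded, so

$$(\chi-\phi_0)(a+u)=16MN-\tfrac12A_a^{\phi_0}(u,u)+O(1),$$

with an error bound independent of $N$. By (10), this is at least $2MN-O(1)$ for $|u|\le2$ and at most $-9MN+O(1)$ for $5\le|u|\le6$. Fix $N$ so large that these bounds are greater than $1$ and less than $-1$, respectively.

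Choose a smooth convex $\zeta$ with $\zeta(t)=|t|$ for $|t|\ge1$. Define the smoothed maximum

$$\phi_k=\tfrac12\big(\phi_0+\chi+\zeta(\chi-\phi_0)\big)\quad\text{on }a+B_6,$$

and put $\phi_k=\phi_0$ elsewhere. Then $\phi_k-\phi_0$ is smooth and supported in $a+B_6$, and $\phi_k=\chi$ near $a+B_2$. Since $|\zeta'|\le1$ and $\zeta''\ge0$, the form $A^{\phi_k}$ is a convex combination of $A^{\phi_0}$ and $A^\chi$ plus a positive semidefinite form. Hence it is positive definite on $a+B_6$.

*Step 3: All insertions.* Let $U_k=\varepsilon_k(a+B_6)$, where $a$ depends on $k$, and let

$$h_k(y)=\varepsilon_k^3(\phi_k-\phi_0)(y/\varepsilon_k).$$

Choose the scales $\varepsilon_k$ successively, so small that the following hold.

- The sets $U_k$ are disjoint, lie in $B_{r/2}$, and shrink to $o$. This is possible because $0\notin a+B_6$.
- The function $H_0+h_k=H_{\varepsilon_k,\phi_k}$ has positive definite Riemannian Hessian on $U_k$. This follows from (8).
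- The conclusion of Lemma A.2 holds for $\phi_k$ with $s_0=1/k$.
- The $C^{2,1-1/k}$ norm of $h_k$ is at most $2^{-k}$. For fixed $k$, this norm is $O(\varepsilon_k^{1/k})$.

With $\vartheta$ as in Lemma A.1, set

$$H=H_0+\sum_{k\ge2}h_k+\Lambda\,\vartheta(|y|^2-r^2/4),$$

where $\Lambda$ is large enough that $H>0$ on $\partial B_r$. Then $H\in C^{2,\beta}(B_r)$ for all $\beta<1$. Away from $o$, it is smooth and has positive definite Riemannian Hessian. So $H$ is g-convex on $B_r$. It takes negative values near $o$, so $0$ is a regular value.

Therefore $\mathcal X=\{y\in B_r:H(y)\le0\}$ is a domain satisfying (i). For each $k\ge\max\{2,1/s\}$, Lemma A.2 gives a triple in $U_k$ whose consensus step leaves $\mathcal X$. This proves (ii). ∎

### F. Proofs of Lemma II.4 and Theorem V.1

*Proof of Lemma II.4.* Let $c$ be the unit-speed geodesic, with $c(0)=x$, and let $h>0$ be small. Define $\Phi(y)$ by first taking the midpoint of $y$ and $c(2h)$, and then the midpoint of the result and $c(-h)$. The map $\Phi$ sends $\mathcal C$ into itself and fixes $x$, so $d\Phi_x$ preserves $\mathcal K_x$.

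By the Jacobi equation, each of the two midpoint maps has differential $\frac12(I+\frac12h^2J+O(h^3))$ in a parallel frame. Thus $4\,d\Phi_x=I+h^2J+O(h^3)$. Apply this operator $\lfloor t/h^2\rfloor$ times and let $h\to0$. ∎

*Proof of Theorem V.1.* Use the frame of Appendix C, and let $\mathcal C_\varepsilon=\operatorname{conv}\{0,\varepsilon e_1,\varepsilon e_2\}\subseteq B_\varepsilon$. Suppose that $\mathcal C_\varepsilon$ is closed along a sequence $\varepsilon\to0$. We pass to subsequences as needed.

*Step 1: The hull is thin.* There is a constant $C$ such that, for small $\varepsilon$ and every unit linear form $l$, the function $l(y)+C\varepsilon|y|^2$ is g-convex on $B_\varepsilon$. On $\mathcal C_\varepsilon$ it is bounded by its largest value at the three vertices. Hence $\mathcal C_\varepsilon$ lies within Euclidean distance $C\varepsilon^3$ of $\varepsilon T$.

*Step 2: A test function.* Let $\psi_*=\frac12p_1p_2$. By (7),

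$$A_p^{\psi_*}(w,w)=p_2w_1^2+(1-p_1)w_1w_2\qquad(p,w\in P).$$

This vanishes when $p$ lies on an edge of $T$ and $w$ is parallel to that edge. It equals $-1/8$ along the segment from $e_1/2$ to $e_2/2$, with $w=(e_2-e_1)/2$.

The geodesic from $\varepsilon e_1/2$ to $\varepsilon e_2/2$ lies in $\mathcal C_\varepsilon$, and $H_{\varepsilon,\psi_*}$ vanishes at its endpoints. By (8), the value at its midpoint is $\varepsilon^3/64+O(\varepsilon^4)$.

Let $y^\perp$ denote the component of $y$ orthogonal to $P$, and put

$$\psi=\psi_*+\frac{p_1^2+p_2^2}{100},\qquad G=H_{\varepsilon,\psi}+|y^\perp|^2 .$$

Let $x_\varepsilon$ maximize $G$ on the compact set $\mathcal C_\varepsilon$. Then $G(x_\varepsilon)\ge(1/64-o(1))\varepsilon^3$. By Step 1, we may assume that $x_\varepsilon/\varepsilon\to p\in T$.

*Step 3: The point $p$ lies on no edge of $T$.* Let $E$ be an edge. The form $A^\psi$ is positive along $E$, so Lemma A.1 gives $\tilde\psi$ with $\tilde\psi=\psi$ on $E$ and $A^{\tilde\psi}\succ0$ on $B_6$. After subtracting an affine function that vanishes on $E$, we may assume that $\tilde\psi\le1/100$ at all three vertices of $T$.

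For small $\varepsilon$, the function $H_{\varepsilon,\tilde\psi}$ is g-convex on $B_\varepsilon$, so it is at most $\varepsilon^3/100$ on $\mathcal C_\varepsilon$. If $p\in E$, then Step 1 gives

$$G(x_\varepsilon)=H_{\varepsilon,\tilde\psi}(x_\varepsilon)+o(\varepsilon^3)\le(1/100+o(1))\varepsilon^3,$$

contradicting Step 2.

*Step 4: A geodesic through the maximizer.* By Step 3, $x_\varepsilon$ is not a vertex. It is therefore an inner point of a geodesic segment in $\mathcal C_\varepsilon$, since otherwise deleting it would leave a smaller g-convex set containing the vertices. Let $w_\varepsilon$ be the unit tangent of this segment at $x_\varepsilon$, and assume that $w_\varepsilon\to w$.

Maximality, (8) and $x_\varepsilon^\perp=O(\varepsilon^3)$ give

$$0\ge\mathrm{Hess}\,G(w_\varepsilon,w_\varepsilon)=\varepsilon A^\psi_{x_\varepsilon/\varepsilon}(w_\varepsilon,w_\varepsilon)+2|w_\varepsilon^\perp|^2+O(\varepsilon^2).$$

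It follows that $w\in P$ and $A_p^\psi(w,w)\le0$. Since $A_p^\psi(e_2,e_2)=1/50>0$, we conclude that $w_1\neq0$.

*Step 5: Curvature excludes this direction.* By maximality, $\mathrm{grad}\,G(x_\varepsilon)$ has nonpositive inner product with every vector of $\mathcal K_{x_\varepsilon}$. This gradient tends to $e_3/b$. The cone contains the vectors $\varepsilon^{-1}\mathrm{Log}_{x_\varepsilon}(\varepsilon a_j)$, which tend to $a_j-p$.

Apply Lemma II.4 and pass to the limit. With $J=R(\cdot,w)w$ at $o$, we obtain

$$\langle e_3,e^{tJ}(a_j-p)\rangle\le0\qquad(t\ge0,\ j=0,1,2).$$

By Step 3, the vectors $a_j-p$ positively span $P$. Hence $\langle e_3,e^{tJ}v\rangle=0$ for all $v\in P$ and $t\ge0$. Differentiating at $t=0$ with $v=e_2$ gives $Q_{e_2}(w,w)=0$. By (7), this says $w_1^2=0$, contradicting Step 4.

Thus $\mathcal C_\varepsilon$ is not closed for any sufficiently small $\varepsilon$. The last statement of the theorem follows from Schur's theorem. ∎

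### G. Constant Terms

Let $\mathrm{sn}_K$ solve $f''+Kf=0$ with $f(0)=0$ and $f'(0)=1$. Put $\mathrm{cs}_K=\mathrm{sn}_K'$ and $g_K(r)=r\,\mathrm{cs}_K(r)/\mathrm{sn}_K(r)$. Then $C_1=g_{-K^-}(D)$ and $C_2=g_{K^+}(D)$. For $|K|r^2\le1$,

$$\frac56\le\frac{\mathrm{sn}_K(r)}r\le\frac65,\qquad\mathrm{cs}_K(r)\le\frac85,\qquad|\partial_Kg_K(r)|\le\frac5{12}r^2.\tag{11}$$

The first two bounds follow from the values of $\sin1$, $\sinh1$ and $\cosh1$. For the third, differentiate

$$g_K(r)=1-2\sum_{k\ge1}\frac{Kr^2}{k^2\pi^2-Kr^2}$$

to get $|\partial_Kg_K(r)|\le\frac13(1-\pi^{-2})^{-2}r^2\le\frac5{12}r^2$.

## References

[1] E. Sahinoglu and S. Shahrampour, "Decentralized online Riemannian optimization beyond Hadamard manifolds," arXiv:2509.07779.

[2] R. Tron, B. Afsari, and R. Vidal, "Riemannian consensus for manifolds with bounded curvature," *IEEE Trans. Automat. Control*, vol. 58, 2013.

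[3] H. Chen and Q. Sun, "Decentralized online Riemannian optimization with dynamic environments," arXiv preprint, 2024.

[4] Z. Cai, E. Sahinoglu, and S. Shahrampour, "Decentralized online Riemannian optimization for strongly geodesically convex functions," arXiv:2607.20316.

[5] D. T. Nguyen and C. A. Uribe, "Intrinsic decentralized stochastic Riemannian optimization on manifolds with bounded sectional curvature," arXiv:2603.17096.

[6] "On the finite-time analysis of intrinsic decentralized Riemannian optimization," arXiv:2612.47449.

[7] B. Afsari, R. Tron, and R. Vidal, "On the convergence of gradient descent for finding the Riemannian center of mass," *SIAM J. Control Optim.*, vol. 51, 2013.

[8] A. Kristály, C. Li, G. López-Acedo, and A. Nicolae, "What do 'convexities' imply on Hadamard manifolds?" *J. Optim. Theory Appl.*, vol. 170, 2016.

[9] A. Lytchak and A. Petrunin, "About every convex set in any generic Riemannian manifold," arXiv:2103.15189.

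[10] M. Berger, *A Panoramic View of Riemannian Geometry*. Springer, 2003, Note 6.1.3.1.

[11] P. Petersen, *Riemannian Geometry*, 3rd ed. Springer, 2016.

[12] D. Scieur, T. Kerdreux, D. Martínez-Rubio, A. d'Aspremont, and S. Pokutta, "Strong convexity of sets in Riemannian manifolds," arXiv preprint, 2023.

[13] J. Cheeger and D. Gromoll, "On the structure of complete manifolds of nonnegative curvature," *Ann. of Math.*, vol. 96, pp. 413–443, 1972.
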